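# A short proof of the asymptotic coverage of a confidence interval for extreme quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes, Maistre and Podgorny obtain a confidence interval for an extreme quantile by multiplying two upper order statistics of fixed ranks by estimated extrapolation factors. Their main theorem concerns independent positive observations whose common distribution function is continuous, strictly increasing on its support and in a maximum domain of attraction. It states that each bound attains its nominal coverage in the limit, provided the factors are estimated at a sufficient rate. We give a short, self-contained proof under the same rate condition, for every real extreme value index. The argument compares an order statistic with an independent copy of itself and applies dominated convergence once. It requires no limit distribution, no asymptotics for Beta quantiles and no theory of regular variation.

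**Keywords:** Extreme quantile; coverage probability; maximum domain of attraction; anti-concentration.

## 1 Introduction

Consider a random variable $X\ge 0$ whose distribution function $F_X$ is continuous, and strictly increasing on its support. Write $\bar F_X=1-F_X$ and, for $u\in(0,1)$, let $Q_X(u)$ be the solution of $\bar F_X(x)=u$. The quantile function $Q_X$ is then positive and strictly decreasing. We work with the quantile form of the maximum domain of attraction (MDA) condition: for some $\xi\in\mathbb R$, some positive function $a$ and every $s>0$,

$$
\lim_{\alpha\to0}\frac{Q_X(s\alpha)-Q_X(\alpha)}{a(1/\alpha)}=K_\xi(1/s),\qquad\text{where } K_\xi(y):=\int_1^y v^{\xi-1}\,dv. \tag{1}
$$

With $n$ observations, $Q_X(\beta_n)$ is called extreme when $n\beta_n\to c\in(0,\infty)$. The expected number of observations above it then stays bounded, and even the sample maximum may be too small to serve as an upper confidence bound.

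An early confidence interval for large quantiles is due to Dekkers and de Haan [5]. For heavy tails ($\xi>0$), intervals were developed by Buitendag et al. [1] and by Gardes and Maistre [6], the latter by rescaling an order statistic. Gardes, Maistre and Podgorny [7] extended the rescaling method to every $\xi\in\mathbb R$. Their Theorem 1, restated below, gives a condition on the estimated scaling factors under which the coverage is asymptotically correct.

The proof in [7] is the only one we know of. It relies on:

- the convergence of rescaled Beta quantiles to Gamma quantiles, obtained from Rényi's representation [7, Lemma 1];
- the limit of a rescaled Beta density, obtained from Stirling's formula [7, Lemma 2];
- the inversion of (1) into a statement on $\bar F_X$, in a form valid for moving arguments ([7, Lemma 3], based on [4] and [8]);
- the regular variation of $Q_X(1/\cdot)$ and of $a$.

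These tools locate the threshold with which the order statistic is compared, and describe the distribution near that threshold.

The point of this note is that the threshold need not be located. If an order statistic falls in a short interval with probability $p$, then two independent copies are close to each other with probability at least $p^2$, wherever the interval lies. Condition (1), read at two fixed values of $s$, shows that this is unlikely. All four ingredients above can thus be dropped.

The general devices are not new. Bounding a concentration function by means of an independent copy is the classical symmetrization argument, from the theory of concentration functions begun by Lévy [10]. The use of anti-concentration in place of a limit law to establish coverage follows Chernozhukov, Chetverikov and Kato [3, Theorem 3.1], who treat confidence bands through suprema of Gaussian processes. Quantitative anti-concentration bounds are given by Kozbur [9] for Gaussian order statistics and by Cattaneo et al. [2] for maxima. We invoke no result from these works. Our contribution is the direct passage from (1) to anti-concentration in Lemma 1, and the resulting proof.

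Section 2 recalls the interval and states the theorem. Section 3 contains the whole proof.

## 2 Construction of the confidence interval

The construction in this section is that of [7]. Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. The variables $U_i:=\bar F_X(X_i)$ are independent and uniform on $(0,1)$. For $0\le j<n$ we have $X_{n-j,n}=Q_X(U_{j+1,n})$ almost surely, and $U_{j+1,n}$ has the $\mathrm{Beta}(j+1,n-j)$ density

$$
u\mapsto n\binom{n-1}{j}u^j(1-u)^{n-1-j},\qquad 0<u<1. \tag{2}
$$

Fix a confidence level $\gamma\in(0,1)$ and integers $j_L,j_R\ge0$, and take $n>\max(j_L,j_R)$. Define the Beta quantiles $\alpha_{n,L}$ and $\alpha_{n,R}$ by

$$
\mathbb P(U_{j_L+1,n}\le\alpha_{n,L})=\frac{1-\gamma}{2},\qquad
\mathbb P(U_{j_R+1,n}\le\alpha_{n,R})=\frac{1+\gamma}{2}.
$$

Since $Q_X$ is strictly decreasing, we have, exactly,

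$$
\mathbb P\big(X_{n-j_L,n}\le Q_X(\alpha_{n,L})\big)=\mathbb P\big(X_{n-j_R,n}\ge Q_X(\alpha_{n,R})\big)=\frac{1+\gamma}{2}. \tag{3}
$$

Rescaling turns these bounds into bounds for the quantile of interest.

**Definition 1** *Given $\beta_n\in(0,1)$, the extrapolation factors are*

$$
t_{n,\bullet}:=\frac{Q_X(\beta_n)}{Q_X(\alpha_{n,\bullet})},\qquad \bullet\in\{L,R\}.
$$

*Estimators $\hat t_{n,L}$ and $\hat t_{n,R}$ of these factors give the interval*

$$
\mathrm{CI}(\gamma,\beta_n):=\big[\hat t_{n,L}X_{n-j_L,n},\ \hat t_{n,R}X_{n-j_R,n}\big].
$$

By (3), both bounds would have exact coverage if the factors were known. The theorem says how much estimation error can be tolerated.

**Theorem 1** *In the above setting, suppose that (1) holds, and let $(\beta_n)$ be a sequence in $(0,1)$. Suppose that $t_{n,\bullet}/\hat t_{n,\bullet}-1=\mathcal O_{\mathbb P}(\sigma_n)$ for $\bullet\in\{L,R\}$, where $\sigma_n>0$ and*

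$$
\lim_{n\to\infty}\sigma_n\frac{Q_X(1/n)}{a(n)}=0. \tag{4}
$$

*Then*

$$
\lim_{n\to\infty}\mathbb P\big(\hat t_{n,L}X_{n-j_L,n}\le Q_X(\beta_n)\big)
=\lim_{n\to\infty}\mathbb P\big(\hat t_{n,R}X_{n-j_R,n}\ge Q_X(\beta_n)\big)=\frac{1+\gamma}{2}.
$$

This is [7, Theorem 1] without its assumption $n\beta_n\to c>0$. The size of $\beta_n$ matters only when one checks the rate hypothesis for particular estimators. That question is studied in [7, Section 3] and is not revisited here. As in [7], the estimators may depend on the order statistics in any way.

## 3 Proofs

### 3.1 Preliminary result

**Lemma 1** *Suppose that (1) holds. Let $j\ge0$ be a fixed integer and let $\delta_n>0$ satisfy $\delta_nQ_X(1/n)/a(n)\to0$. Then $\delta_n\to0$ and*

$$
p_n:=\sup_{x>0}\,\mathbb P\big(|X_{n-j,n}-x|\le\delta_nx\big)\longrightarrow0 .
$$

**Proof** – For $0<s<n$, put $h_n(s):=\{Q_X(s/n)-Q_X(1/n)\}/a(n)$. By (1), $h_n(s)\to K_\xi(1/s)$ for each fixed $s>0$. Since $Q_X$ is positive,

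$$
Q_X(1/n)/a(n)\ge-h_n(2)\longrightarrow-K_\xi(1/2)>0,
$$

and so $\delta_n\to0$. From now on, take $n\ge2j+2$ large enough that $\delta_n\le1/2$.

Write $Y:=X_{n-j,n}=Q_X(S/n)$, where $S:=nU_{j+1,n}$. By (2), the density of $S$ on $(0,n)$ is

$$
\binom{n-1}{j}\Big(\frac sn\Big)^j\Big(1-\frac sn\Big)^{n-1-j}\le s^je^{-s/2}=:g(s).
$$

Let $Y'$ be an independent copy of $Y$. If $Y$ and $Y'$ are both within $\delta_nx$ of $x$, then $x\le2Y$ and $|Y-Y'|\le2\delta_nx\le4\delta_nY$. The event $\{|Y-Y'|\le4\delta_nY\}$ does not involve $x$, so

$$
p_n^2\le\mathbb P\big(|Y-Y'|\le4\delta_nY\big)
\le\int_0^n\!\!\int_0^n\mathbf 1\big\{|Q_X(s/n)-Q_X(u/n)|\le4\delta_nQ_X(s/n)\big\}\,g(s)g(u)\,ds\,du. \tag{5}
$$

Fix $s\ne u$. After division by $a(n)$, the inequality in the indicator reads

$$
|h_n(s)-h_n(u)|\le4\delta_n\frac{Q_X(1/n)}{a(n)}+4\delta_nh_n(s).
$$

The right side tends to $0$. The left side tends to $|K_\xi(1/s)-K_\xi(1/u)|$, which is positive because $K_\xi$ is strictly increasing. The indicator therefore vanishes for all large $n$. Since $g$ is integrable on $(0,\infty)$ and the diagonal is a null set, dominated convergence in (5) gives $p_n\to0$. $\square$

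### 3.2 Proof of Theorem 1

Fix $\bullet\in\{L,R\}$, denote by $\pi_n$ the corresponding coverage probability in the theorem, and set

$$
Y_n:=X_{n-j_\bullet,n},\qquad x_n:=Q_X(\alpha_{n,\bullet}),\qquad r_n:=t_{n,\bullet}/\hat t_{n,\bullet}.
$$

Let $C>0$. By (4), Lemma 1 applies with $\delta_n=C\sigma_n$. In particular, we may take $n$ large enough that $C\sigma_n<1$.

On the event where $|r_n-1|\le C\sigma_n$ and $|Y_n-x_n|>C\sigma_nx_n$, we have $r_n>0$ and $|r_nx_n-x_n|<|Y_n-x_n|$. On this event,

$$
\hat t_{n,\bullet}Y_n-Q_X(\beta_n)=\frac{t_{n,\bullet}}{r_n}\,(Y_n-r_nx_n)
$$

is therefore nonzero and has the sign of $Y_n-x_n$. Comparing with (3), we obtain

$$
\Big|\pi_n-\frac{1+\gamma}{2}\Big|\le\mathbb P\big(|r_n-1|>C\sigma_n\big)+\mathbb P\big(|Y_n-x_n|\le C\sigma_nx_n\big).
$$

The last term tends to $0$ by Lemma 1. Hence

$$
\limsup_{n\to\infty}\Big|\pi_n-\frac{1+\gamma}{2}\Big|\le\limsup_{n\to\infty}\mathbb P\big(|r_n-1|>C\sigma_n\big).
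$$

The right side tends to $0$ as $C\to\infty$, because $r_n-1=\mathcal O_{\mathbb P}(\sigma_n)$. $\square$

### 3.3 Comments on the proof

Neither of the following remarks is needed for Theorem 1.

**Remark 1** Since Lemma 1 is uniform in $x$, the confidence level may depend on $n$. For any sequence $(\gamma_n)$ in $(0,1)$, if the hypotheses of Theorem 1 hold for the corresponding factors, the same proof gives $\pi_n-(1+\gamma_n)/2\to0$.

**Remark 2** Another way to shorten the proof in [7] would be to quote Smirnov's limit law for $X_{n-j,n}$ [11], then apply Slutsky's lemma and Pólya's theorem on the uniform convergence of distribution functions. That route leaves the extreme value part of the work to the quoted limit law. The argument above does not pass through such a law, even implicitly. It uses (1) and (4) only to obtain

$$
\sigma_n\to0\quad\text{and}\quad\frac1{\sigma_n}\left|\frac{Q_X(u/n)}{Q_X(s/n)}-1\right|\to\infty\quad\text{for all distinct } s,u>0. \tag{6}
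$$

Theorem 1 thus remains true with (6) in place of (1) and (4), and (6) can hold outside every MDA.

To see this, adapt a classical example of von Mises [12] and take $Q_X(\alpha)=\exp(\ell+\tfrac12\sin\ell)$, with $\ell=\ln(1/\alpha)$. Then $|\ln Q_X(u/n)-\ln Q_X(s/n)|\ge\tfrac12|\ln(u/s)|$, so (6) holds whenever $\sigma_n\to0$. Condition (1) fails, because

$$
\frac{Q_X(e^{-\pi}\alpha)-Q_X(\alpha)}{Q_X(e^{-2\pi}\alpha)-Q_X(\alpha)}=\frac{e^{\pi-\sin\ell}-1}{e^{2\pi}-1}
$$

has no limit as $\alpha\to0$.
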